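# Reasoning With Qualitative Probabilities Is Near-Optimal for Horn Rules Unless P = NP

Claude

*Autonomous unpublished manuscript*

## Abstract

System-$Z^+$ achieves tractability by treating the exceptions to its rules as infinitesimally rare. We determine how much is lost when they are not, and whether another tractable system could lose less. For a consistent set of $n$ rules and a real $\varepsilon\le1$, the largest probability that the rules allow a proposition of rank $k$ lies between $\frac12(\varepsilon/2n)^k$ and $(n\varepsilon)^k$. Our main theorem states that, for fixed $k\ge1$ and $\xi>0$ and for $\varepsilon\le1/n$, it is NP-hard to distinguish a value below $(\varepsilon/n^{1-\xi})^k$ from one above $(n^{1-\xi}\varepsilon)^k$, even with Horn rules. Unless P = NP, the qualitative estimate $\varepsilon^k$ thus has the best worst-case error exponent attainable in polynomial time. We also treat arbitrary bounds on conditional probabilities. Polynomially many satisfiability tests decide consistency and entailment if the stated odds may be relaxed by a factor $2n^2$, whereas a factor $n^{2-\xi}$ is NP-hard for Horn rules. For deterministic procedures that see the formulas only through polynomially many such tests, the best factor is $\Theta(n^2/\log^2n)$.

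## 1 Introduction: Infinitesimals, Real Numbers and the Price of Tractability

A museum employs $n$ guards, each of whom, when on duty, falls asleep with odds at most $\varepsilon$. If all are on duty every night, the probability that some guard sleeps may be about $n\varepsilon$. Suppose instead that they work one at a time, except on party nights, when all are on duty and all sleep. The probability of a party night is then at most $\varepsilon/n$. An order-of-magnitude calculus, such as Spohn's ranking functions [19], gives both events rank 1 and overlooks a factor of $n^2$ between them.

Goldszmidt and Pearl [12] showed what is gained in return. Their system-$Z^+$ is *semi-tractable*: it answers queries with polynomially many satisfiability tests, and hence in polynomial time for Horn rules, whatever the topology of the knowledge base. Numerical probabilistic logic [18] is NP-hard even for very simple rules [9, 16].

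The ranks were offered as an approximation to probabilities, but their semantics concerns the limit $\varepsilon\to0$. This leaves two questions. How accurate are the ranks when the rules carry real numbers? And is such a coarse scale needed for tractability, or could a better algorithm keep track of factors like those in the museum?

The first contribution of this paper is a pair of guarantees (Section 3). For a consistent set of $n$ rules, $\varepsilon^k$ estimates the upper probability of a proposition of rank $k$ within a factor $2(2n)^k$, regardless of the number of worlds. Ranking also applies to arbitrary upper and lower bounds on conditional probabilities. It gives a semi-tractable procedure whose answers are correct up to a factor $2n^2$ in the stated odds.

The second and main contribution is that both exponents are optimal for Horn rules, unless P = NP (Section 4). Horn rules can disguise one museum as the other, and can do so at each of any fixed number of levels of exceptions, so that the losses multiply. This also locates a threshold for $\varepsilon$. Given ranks $1\le k<k'$, the order of the ranks agrees with the order of the upper probabilities when $\varepsilon$ is below a constant times $n^{-(k'+k)/(k'-k)}$. At smaller exponents, down to 1, the comparison is NP-hard. Finally, we determine, without complexity assumptions, how precision trades against the number of satisfiability tests. Section 5 summarizes the results and their limits.

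## 2 Preliminary Definitions: Rules, Upper Probabilities and Distortion

Let $\Delta$ consist of $n\ge2$ rules $r_i:\varphi_i\to\psi_i$ over a finite propositional language. Write $V_i=\varphi_i\wedge\psi_i$ and $F_i=\varphi_i\wedge\neg\psi_i$. A world $\omega$ *verifies* $r_i$ if $\omega\models V_i$ and *falsifies* it if $\omega\models F_i$. A rule is *Horn* if $\varphi_i$ is a possibly empty conjunction of atoms and $\psi_i$ is a literal.

In system-$Z^+$, each rule has an integer strength $\delta_i\ge0$. We use the following facts from [11, 12]. The set $\Delta$ is *consistent* iff every nonempty $\Delta'\subseteq\Delta$ contains a rule verified by a world that falsifies no rule of $\Delta'$. A consistent set has a ranking $\kappa^+$, with values in the non-negative integers, satisfying

$$\kappa^+(\omega)=\max\{\kappa^+(V_i)+\delta_i+1 : \omega\models F_i\}.\tag{1}$$

Here an empty maximum is 0, and the rank of a formula is the least rank of its models ($\infty$ if there are none). Ranks can be computed with $O(n^2\log n)$ satisfiability tests.

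**Definition 2.1 (Numerical rules)** A *numerical knowledge base* attaches a number $c_i>0$ to each rule. A probability distribution $P$ on worlds is a *model* of it if

$$P(F_i)\le c_i\,P(V_i)\qquad(1\le i\le n).\tag{2}$$

The base $R\Delta$ is obtained by multiplying every $c_i$ by $R$. Numbers given to algorithms are rationals written in binary.

A constraint $l\le P(\psi|\varphi)\le u$ amounts to the two rules $\varphi\to\psi$ and $\varphi\to\neg\psi$, with numbers $(1-l)/l$ and $u/(1-u)$. A statement of probability one is handled by discarding the worlds that violate it, that is, by conjoining it to every test. The definition therefore covers probabilistic logic with conditional constraints.

**Definition 2.2 (Upper probability)** For rules with strengths and $0<\varepsilon\le1$, let $\Delta_\varepsilon$ be the numerical base with $c_i=\varepsilon^{\delta_i+1}$. The *upper probability* $P^*_\varepsilon(\gamma)$ is the maximum of $P(\gamma)$ over the models of $\Delta_\varepsilon$.

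**Definition 2.3 (Distortion)** A procedure has *distortion* $R\ge1$ if, given a numerical base $\Delta$ and a formula $\gamma$, it answers *yes* whenever $\Delta$ has a model with $P(\gamma)>0$, and *no* whenever $R\Delta$ has no such model.

Taking $\gamma=\top$ tests whether the numbers are consistent. To ask whether $\sigma$ follows from $\phi$, add the rule $\phi\to\neg\sigma$ with number $1/t$ and take $\gamma=\phi$. The answer *no* proves that the odds against $\sigma$ given $\phi$ are below $t$ in every model of $\Delta$ with $P(\phi)>0$. That answer is guaranteed if these odds are below $t/R$ in every such model of $R\Delta$.

Our procedures test only conjunctions of formulas from among $\gamma$, the $V_i$ and the $\neg F_i$. For Horn rules and Horn $\gamma$, each test takes polynomial time.

## 3 Numerical Conclusions: What the Ranks Guarantee

We begin with system-$Z^+$ itself. The proof refines Adams' arguments [1] by keeping track of the number of rules.

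**Theorem 3.1** *Let $\Delta$ be consistent, let $0<\varepsilon\le1$, and let $\kappa^+(\gamma)=k<\infty$. Then*

$$\tfrac12\,(\varepsilon/2n)^k\;\le\;P^*_\varepsilon(\gamma)\;\le\;(n\varepsilon)^k.\tag{3}$$

*Proof.* Put $d_i=\delta_i+1$. Let $P$ be a model and let $E_j$ be the set of worlds of rank at least $j$. We show by induction that $P(E_j)\le(n\varepsilon)^j$, which is trivial for $j=0$. For $j\ge1$, Eq. 1 makes $E_j$ the union of the $F_i$ with $\kappa^+(V_i)+d_i\ge j$. Consider such an $i$. If $d_i\ge j$, then $P(F_i)\le\varepsilon^j$. Otherwise $V_i\subseteq E_{j-d_i}$, so $P(F_i)\le\varepsilon^{d_i}(n\varepsilon)^{j-d_i}$. In both cases $P(F_i)\le n^{j-1}\varepsilon^j$, and summing completes the induction. The upper bound follows because $\gamma\subseteq E_k$.

For the lower bound put $\theta=\varepsilon/2n$. Define a measure $\mu$ by placing weight $n\theta^k$ on a least-ranked model of $\gamma$ and, for each $i$, adding weight $\theta^{\kappa^+(V_i)}$ to a least-ranked model of $V_i$. Every world in $F_i$ has rank at least $\kappa^+(V_i)+d_i$, so

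$$\mu(F_i)\le2n\,\theta^{\kappa^+(V_i)+d_i}\le\varepsilon^{d_i}\mu(V_i).$$

The total weight is at most $2n$. Normalizing $\mu$ gives a model with $P(\gamma)\ge\theta^k/2$. ∎

A general numerical base also says that some events are *not too rare*. On a logarithmic scale these statements have negative strength, and the rules can no longer be ranked once each, in order. We raise their priorities repeatedly instead, as in value iteration for energy games [3]. For $z\in\{0,1,\dots,\infty\}^n$ put

$$\kappa_z(\omega)=\max\{z_i:\omega\models F_i\}.$$

The $\kappa_z$-rank of a formula is found by binary search with $O(\log n)$ tests [12, Lemma 3.2].

**Procedure Odds_rank**

**Input:** A numerical base $\Delta$ and a formula $\gamma$. **Output:** *yes* or *no*.

1. Set $d_i=\lfloor-\log_2(nc_i)\rfloor$ and $z_i=0$ for all $i$. Set $H=\sum_i\max(d_i,0)$.
2. While some $i$ has $z_i<\kappa_z(V_i)+d_i$, do:

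   (a) Set $z_i=\kappa_z(V_i)+d_i$.

   (b) If $z_i>H$, set $z_i=\infty$.
3. Answer *yes* iff $\kappa_z(\gamma)<\infty$.

**End Procedure**

Note that $H$ is at most the total binary length of the $c_i$.

**Theorem 3.2** *Odds_rank has distortion $2n^2$ and uses $O(n^2(H+1)\log n)$ satisfiability tests.*

*Proof.* Call $z$ a *solution* if $z_i\ge\kappa_z(V_i)+d_i$ for all $i$. The vector with all entries $\infty$ is a solution. Since $\kappa_z$ is monotone in $z$, solutions are closed under pointwise minimum, so there is a least solution $z^*$.

We first show that its finite entries are at most $H$. Let $t$ be an integer between 1 and the largest finite entry. Subtract 1 from every finite entry that is at least $t$. This lowers by 1 exactly the finite ranks that are at least $t$. The new vector violates the inequality for some $i$. For this $i$, the entry was lowered, the rank of $V_i$ was not, and the original inequality was tight. Thus $z_i^*-d_i<t\le z_i^*$. These intervals contain at most $H$ integers in all, which proves the claim.

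It follows that Step 2 preserves $z\le z^*$, and so it ends with $z=z^*$. Each entry is raised at most $H+1$ times, and finding an entry to raise takes $O(n\log n)$ tests.

Suppose that $\Delta$ has a model with $P(\gamma)>0$. The linear system consisting of Eq. 2, $\mu\ge0$ and $\mu(\gamma)=1$ then has a basic solution $\mu$, supported on at most $n+1$ worlds. Rescale it so that its largest weight is 1, and put $\kappa(\omega)=\lfloor-\log_2\mu(\omega)\rfloor$, with value $\infty$ off the support. If $\mu(F_i)>0$, at most $n$ worlds of the support verify $r_i$, so

$$\max_{\omega\models F_i}\mu(\omega)\le nc_i\max_{\omega\models V_i}\mu(\omega)\le2^{-d_i}\max_{\omega\models V_i}\mu(\omega).$$

Hence $\kappa(F_i)\ge\kappa(V_i)+d_i$ for all $i$. The vector $z'_i=\kappa(F_i)$ satisfies $\kappa_{z'}\le\kappa$ and is therefore a solution. Thus $\kappa_{z^*}(\gamma)\le\kappa(\gamma)<\infty$, and the answer is *yes*.

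Conversely, suppose that the answer is *yes*. Choose a least-ranked model of $\gamma$ and of each $V_i$ of finite rank. Give each chosen world the weight $\mu(\omega)=2^{-\kappa_z(\omega)}$. If $\kappa_z(V_i)=\infty$, then $z_i=\infty$ and $\mu(F_i)=0$. Otherwise at most $n$ chosen worlds falsify $r_i$, and

$$\mu(F_i)\le n2^{-z_i}\le n2^{-d_i}\mu(V_i)\le2n^2c_i\,\mu(V_i).$$

Normalizing gives a model of $2n^2\Delta$ with $P(\gamma)>0$. ∎

## 4 Optimality, Thresholds, and the Cost of Precision

Each proof above loses a factor $n$ twice, once in adding up the ways a rule can be falsified and once in accounting for its verification. The next two theorems show that neither loss can be avoided.

**Theorem 4.1** *Fix $k\ge1$ and $0<\xi<1$. A CNF formula $\Phi$ can be mapped in polynomial time to a consistent set of $n$ Horn rules of strength 0, with at most three atoms in each antecedent, and an atom $e$ with $\kappa^+(e)=k$, such that for all $0<\varepsilon\le n^{-2}$:*

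$$\begin{aligned}\Phi\text{ satisfiable}&\;\Longrightarrow\;P^*_\varepsilon(e)\ge(n^{1-\xi}\varepsilon)^k,\\ \Phi\text{ unsatisfiable}&\;\Longrightarrow\;P^*_\varepsilon(e)\le(\varepsilon/n^{1-\xi})^k.\end{aligned}$$

*If strengths 0 and 1 are allowed, the same holds for all $0<\varepsilon\le1/n$.*

An estimate that always errs by a factor smaller than $n^{(1-\xi)k}$ would lie above $\varepsilon^k$ in the first case and below it in the second, and so would decide satisfiability. By Theorem 3.1, the estimate $\varepsilon^k$ errs by $O(n^k)$.

**Theorem 4.2** *Fix $0<\xi<1$. Unless P = NP, no polynomial-time procedure has distortion $n^{2-\xi}$ on Horn rules, even for $\gamma=\top$.*

Lemma 4.3 supplies two circuits, one for each factor of $n$. Lemma 4.4 assembles them into a knowledge base in which the factors multiply.

### 4.1 Two Circuits: Falsifying Few Rules and Verifying Many

A *monotone circuit* has binary AND gates, binary OR gates and constants. We identify an input to a circuit on $N$ variables with a subset of $[N]=\{1,\dots,N\}$. We use two published results, each valid for every fixed $\eta>0$.

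**Independent sets** (Håstad [15], Zuckerman [21]). A CNF formula can be mapped in polynomial time to a graph on $N\ge2$ vertices whose independence number is at least $N^{1-\eta}$ if the formula is satisfiable, and at most $N^\eta$ otherwise.

**Expanders** (Guruswami, Umans and Vadhan [14]). For $2\le K\le U$, there is a bipartite graph with $U$ left vertices, left degree $D=O((\log U\log K)^{1+1/\eta})$ and at most $D^2K^{1+\eta}$ right vertices, in which any $K$ left vertices have at least $DK/2$ neighbors. The neighborhood $\Gamma(u)$ of a left vertex is computable in time polynomial in $\log U$.

**Lemma 4.3** *Fix a rational $0<\eta<1/2$. A CNF formula $\Phi$ can be mapped in polynomial time to monotone circuits $A$ and $B$, each with $N$ inputs and at most $N^{1+\eta}$ gates, where $N$ exceeds any prescribed constant, such that:*

*(a) $A(\emptyset)=0$, $A([N])=1$, and $B(\{i\})=0$ for all $i$.*

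*(b) If $\Phi$ is satisfiable, there are random sets $X,Y$ that always satisfy $A(X)=1$ and $B(Y)=0$, with $\Pr[i\in X]\le N^{\eta-1}$ and $\Pr[i\in Y]\ge N^{-\eta}$ for all $i$.*

*(c) If $\Phi$ is unsatisfiable, then $A(X)=1$ implies $|X|\ge N^{1-\eta}$, and $B(Y)=0$ implies $|Y|\le N^\eta$.*

*Proof.* We first construct circuits of polynomial size, and reduce their relative size at the end.

*Parameters.* Regard $\Phi$ as a formula in $m$ variables, where $m$ is at least its length and exceeds a large constant. Let $G$ be the graph given by the independent-set reduction. Both the number of vertices and the independence number are multiplicative under lexicographic products. By taking a power of $G$, we may therefore assume that its number $N$ of vertices is polynomial in $m$ and at least $m^C$, for a constant $C$ of our choice.

Take the expander with $U=2^{m+1}$ and $K=\lceil2N^{1-\eta}\rceil$. For large $m$ we have $K\le U$, so $D$ is bounded by a polynomial in $m$ that does not depend on $C$. Choose $C$ so that $mD\le N^\eta$ and $D^2K^{1+\eta}\le N$. Regard the binary strings of length at most $m$ as distinct left vertices, and the right vertices as elements of $[N]$. By expansion,

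$$|X|<N^{1-\eta}\;\Longrightarrow\;\text{fewer than }K\text{ strings }u\text{ have }\Gamma(u)\subseteq X.\tag{4}$$

*The circuit $B$.* Let $B(Y)=1$ iff each of the $N$ cyclic shifts of $Y$ contains an edge of $G$. This circuit is monotone and satisfies (a) and (c). For (b), take a uniformly random shift of a maximum independent set.

*The circuit $A$.* For $0\le t\le m$, let $\Lambda_t(X)$ be the set of strings of length $t$ all of whose nonempty prefixes $u$ satisfy $\Gamma(u)\subseteq X$. We search $\Lambda_m(X)$ for a satisfying assignment without negating any input.

Encode a string $u$ of length $t$ by the vector $\langle u\rangle=(1,u_1,\neg u_1,\dots,u_t,\neg u_t)$. Pushing negations to the inputs turns any polynomial-size circuit in $u$ into a polynomial-size monotone circuit in $\langle u\rangle$. For a bit $b$, the condition $\Gamma(ub)\subseteq X$ is $\bigwedge_i([i\notin\Gamma(ub)]\vee[i\in X])$. Hence there is a polynomial-size monotone circuit $T_{t,b}(x,X)$ with the following behavior. On $x=\langle u\rangle$, it outputs $\langle ub\rangle$ if $\Gamma(ub)\subseteq X$, and the zero vector otherwise. On $x=0$ it outputs the zero vector, which we ensure by conjoining each output with the first bit of $x$.

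For a prime $\ell$, keep a register $x_{t,\rho}$ for each length $t$ and residue $\rho$ modulo $\ell$. Initially $x_{0,0}$ encodes the empty string and the other $x_{0,\rho}$ are zero. Using bitwise OR, set

$$x_{t+1,\rho'}=\bigvee_{(\rho,b):\;2\rho+b\,\equiv\,\rho'}T_{t,b}(x_{t,\rho},X).$$

Let $A_\ell(X)=\bigvee_\rho S(x_{m,\rho})$, where $S$ is a monotone circuit with $S(0)=0$ and $S(\langle w\rangle)=\Phi(w)$. Reading strings as binary numbers, induction on $t$ gives two facts.

1. If $u\in\Lambda_t(X)$, then $x_{t,\,u\bmod\ell}\ge\langle u\rangle$ bitwise. This uses only monotonicity.
2. If, for every $t$, the members of $\Lambda_t(X)$ have distinct residues, then $x_{t,\rho}$ encodes the member with residue $\rho$, and is zero if there is none.

Define

$$A'(X)=\big[\,|X|\ge N^{1-\eta}\,\big]\;\vee\;\bigwedge_\ell A_\ell(X),$$

where $\ell$ ranges over the first $m^2K^2+1$ primes and the threshold is computed by a sorting network. Let $A$ accept $X$ iff $A'$ accepts some cyclic shift of $X$. Then (a) holds.

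If $w$ satisfies $\Phi$, let $X_w$ be the union of $\Gamma(u)$ over its nonempty prefixes. Then $|X_w|\le mD\le N^\eta$, and every $A_\ell$ accepts $X_w$ by Fact 1. A uniformly random shift of $X_w$ gives (b).

Suppose that $\Phi$ is unsatisfiable and $|X|<N^{1-\eta}$. By Eq. 4, at most $mK^2$ pairs of distinct strings lie in a common $\Lambda_t(X)$. The difference of each pair has at most $m$ prime divisors. Fact 2 therefore applies to one of our primes, and for this prime $A_\ell(X)=0$. This gives (c).

*Size.* Both circuits have at most $N^{C'}$ gates for a constant $C'$. Put $A^{(1)}=A$ and $B^{(1)}=B$. Regard $Z\subseteq[N]^{t+1}$ as a list of rows $Z_1,\dots,Z_N\subseteq[N]^t$, and define

$$A^{(t+1)}(Z)=A(\{i:A^{(t)}(Z_i)=1\}),\qquad B^{(t+1)}(Z)=B(\{i:Z_i\ne\emptyset\})\vee\bigvee_iB^{(t)}(Z_i).$$

By induction, $A^{(t)}$ and $B^{(t)}$ satisfy (a)–(c) with $N^t$ in place of $N$. For (b), use Cartesian products of $t$ independent copies of $X$ and of $Y$. For (c), multiply the bound on the number of rows by the bound within a row. For fixed $t$ these circuits have $O(N^{C'+t})$ gates, so any constant $t>C'/\eta$ gives the required size. ∎

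### 4.2 A Hierarchy of Exceptions

Let $A$ and $B$ be any monotone circuits on $N$ inputs that satisfy (a). Exchanging AND with OR and 0 with 1 in $A$ gives a monotone circuit $\bar A$ such that $\bar A(Q)=0$ iff $A([N]\setminus Q)=1$.

The *rules of a circuit under a guard $e$* use a fresh atom for each gate. An AND gate $g$ with inputs $g',g''$ gives $e\wedge g'\wedge g''\to g$. An OR gate gives $e\wedge g'\to g$ and $e\wedge g''\to g$. A constant 1 gives $e\to g$, and a constant 0 gives no rule. If a world satisfies $e$, falsifies none of these rules, and presents an accepted input, then its output atom is true.

The set $\Delta(A,B,k)$ has levels $j=1,\dots,k$. Level $j$ has atoms $e_j$, $p_{j,i}$ and $q_{j,i}$ for $i\in[N]$, and we put $e_0=\top$. Its rules form three groups.

- **Main rules:** $e_{j-1}\wedge p_{j,i}\to q_{j,i}$ for each $i$.
- **Entry rules:** the rules of $B$ on the inputs $p_{j,i}$ under the guard $e_{j-1}$, with output atom $b_j$, and the rule $e_{j-1}\wedge b_j\to e_j$.
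- **Exception rules:** the rules of $\bar A$ on the inputs $q_{j,i}$ under the guard $e_j$, with output atom $a_j$, and the rules $e_j\to\neg a_j$, $\;e_j\to p_{j,i}$ for each $i$, and $e_j\to e_{j-1}$ if $j>1$.

In the museum, $p_{j,i}$ says that guard $i$ is on duty, $q_{j,i}$ that this guard is awake, and $e_j$ that the night is exceptional. The circuit $B$ determines who may share an ordinary night, and $A$ determines who must sleep on an exceptional one.

**Lemma 4.4** *Let $\Delta(A,B,k)$ have $n$ rules, and give the main rules strength 0. Either give all other rules strength 0 and let $\varepsilon\le n^{-2}$, or give them all strength 1 and let $\varepsilon\le1/n$.*

*(i) Suppose that $A$ accepts only sets of size at least $\alpha\ge4\varepsilon N$, and $B$ rejects only sets of size at most $\beta$. Then $P^*_\varepsilon(e_k)\le(8\varepsilon\beta/\alpha)^k$.*

*(ii) Suppose that random sets $X,Y$ always satisfy $A(X)=1$ and $B(Y)=0$, that $\Pr[i\in X]\le x$ and $\Pr[i\in Y]\ge y$ for all $i$, and that $0<\varepsilon y\le x$. Then $P^*_\varepsilon(e_k)\ge\frac12(\varepsilon y/2x)^k$.*

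*(iii) The set is consistent and $\kappa^+(e_k)=k$.*

*Proof.* (i) Let $P$ be a model and put $\pi_j=P(e_j)$. Write $V_{j,i}$ and $F_{j,i}$ for the verification and falsification of the main rules. Every other rule has number at most $n^{-2}$. So some exception rule of level $j$ is falsified with probability at most $\pi_j/n$, and some entry rule of level $j$ with probability at most $\pi_{j-1}/n$.

Consider a model of $e_j$ that falsifies no exception rule of level $j$. It satisfies $e_{j-1}$ and all $p_{j,i}$, and $\bar A$ rejects its set of true $q_{j,i}$. Hence $A$ accepts its set of falsified main rules of level $j$. It follows that

$$\sum_iP(F_{j,i})\ge\alpha\pi_j/2.$$

A world that verifies a main rule of level $j$ satisfies $e_{j-1}$. If it verifies more than $\beta$ of them, then $B$ accepts its set of true $p_{j,i}$, so it falsifies an entry rule or satisfies $e_j$. Since $N\le n$, and $\beta\ge1$ by (a),

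$$\sum_iP(V_{j,i})\le\beta\pi_{j-1}+N(\pi_{j-1}/n+\pi_j)\le2\beta\pi_{j-1}+N\pi_j.$$

Summing Eq. 2 over the main rules gives $\alpha\pi_j/2\le2\varepsilon\beta\pi_{j-1}+\varepsilon N\pi_j$. Therefore $\pi_j\le(8\varepsilon\beta/\alpha)\pi_{j-1}$, and $\pi_0=1$.

(ii) For $0\le h\le k$, define a random *stage-$h$ world* as follows.

- For $j\le h$, the atoms $e_j$ and all $p_{j,i}$ are true, and $q_{j,i}$ is true iff $i\notin X$.
- For $j=h+1\le k$, the atom $e_j$ is false, and $p_{j,i}$ and $q_{j,i}$ are true iff $i\in Y$.
- For $j>h+1$, the atoms $e_j$, $p_{j,i}$ and $q_{j,i}$ are false.

Gate atoms take the values computed by their circuits. Such a world falsifies only main rules of levels at most $h$.

Put $\lambda=\varepsilon y/2x\le1/2$, and give the distribution of stage $h$ total weight $\lambda^h$. The resulting measure satisfies

$$\mu(F_{j,i})\le x\sum_{h\ge j}\lambda^h\le2x\lambda^j=\varepsilon y\lambda^{j-1}\le\varepsilon\mu(V_{j,i}).$$

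Its total weight is at most 2, and $\mu(e_k)=\lambda^k$. Normalizing proves (ii).

(iii) Let $\Delta'$ be a nonempty set of rules. If it contains no main rule and no rule $e_j\to\neg a_j$, the world with all atoms true verifies all its rules. Otherwise let $j$ be the least level at which it contains such a rule. We use $X=[N]$ and singleton sets $Y$, as (a) permits. If $\Delta'$ contains the main rule $(j,i)$, the stage-$(j-1)$ world with $Y=\{i\}$ verifies it and falsifies nothing in $\Delta'$. If it contains no main rule of level $j$, a stage-$j$ world verifies $e_j\to\neg a_j$ and falsifies nothing in $\Delta'$. This proves consistency.

Now let $\varepsilon\to0$. Part (i) applies with $\alpha=1$ and $\beta=N$. Part (ii) applies with $X=[N]$ and a uniformly random singleton $Y$. Thus $P^*_\varepsilon(e_k)=\Theta(\varepsilon^k)$, and Theorem 3.1 gives $\kappa^+(e_k)=k$. ∎

*Proof of Theorem 4.1.* Take $A$ and $B$ from Lemma 4.3 with a rational $\eta\le\xi/4$, and use $\Delta(A,B,k)$ with $e=e_k$. Then $N\le n=O(N^{1+\eta})$, so $N^{1-2\eta}/8\ge n^{1-\xi}$ for large $N$. Since $\varepsilon N\le1$, the side conditions of Lemma 4.4 hold for the values supplied by Lemma 4.3. If $\Phi$ is satisfiable, (ii) gives $P^*_\varepsilon(e)\ge(\varepsilon N^{1-2\eta}/4)^k$. If it is not, (i) gives $P^*_\varepsilon(e)\le(8\varepsilon/N^{1-2\eta})^k$. ∎

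*Proof of Theorem 4.2.* Apply the strength-0 construction of Theorem 4.1, with $\xi/4$ in place of $\xi$ and $k=\lceil6/\xi\rceil$. We may assume that $n$ exceeds any given constant. Put $\varepsilon=n^{-5}$ and $t=(\lfloor n^{1-\xi/4}\rfloor\varepsilon)^k$. Add to $\Delta_\varepsilon$ the rule $\top\to e$ with number $1/t$.

If $\Phi$ is satisfiable, $\Delta_\varepsilon$ has a model with $P(e)\ge t$, and this model satisfies the new rule.

Suppose that $\Phi$ is unsatisfiable and that $P$ is a model of the enlarged base relaxed by $R=(n+1)^{2-\xi}$. The new rule gives $1\le(1+R/t)P(e)\le2RP(e)/t$. The old rules form $\Delta_{R\varepsilon}$, and $R\varepsilon\le n^{-2}$. Theorem 4.1 therefore gives

$$1\le\frac{2R}{t}\left(\frac{R\varepsilon}{n^{1-\xi/4}}\right)^k=O(n^{2-k\xi/2})=O(1/n),$$

a contradiction. A procedure with distortion $R$ thus decides whether $\Phi$ is satisfiable. ∎

### 4.3 How Small Must $\varepsilon$ Be?

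System-$Z^+$ draws its conclusions by comparing two ranks. We can now say when such a comparison is reliable.

**Corollary 4.5** *Fix $1\le k<k'$ and let $\tau^*=(k'+k)/(k'-k)$. Consider consistent sets of $n$ rules and formulas with $\kappa^+(\gamma)=k$ and $\kappa^+(\gamma')=k'$.*

*(i) If $\varepsilon<2^{-k-1}n^{-\tau^*}$, then $P^*_\varepsilon(\gamma')<P^*_\varepsilon(\gamma)$.*

*(ii) If $\varepsilon=1/\lceil n^\tau\rceil$ for a fixed rational $1\le\tau<\tau^*$, it is NP-hard to decide whether $P^*_\varepsilon(\gamma')>P^*_\varepsilon(\gamma)$, even for atoms $\gamma,\gamma'$ and Horn rules of strengths 0 and 1.*

*Proof.* Part (i) follows from Eq. 3.

For (ii), let $\gamma'$ be the atom $e_{k'}$ of $\Delta(A,B,k')$, with $A,B$ from Lemma 4.3. On disjoint atoms, let $\gamma$ be the atom $e_k$ of $\Delta(A_0,B_0,k)$, where $A_0$ accepts only $[N]$ and $B_0$ accepts the sets of size at least 2. These two circuits have linear size, so the union has $n=O(N^{1+\eta})$ rules. Give the entry and exception rules strength 1.

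A product of models of the two parts is a model of the union, so taking the union changes neither upper probability. Lemma 4.4 gives $P^*_\varepsilon(\gamma)=\Theta((\varepsilon/N)^k)$. It also shows that the ratio $P^*_\varepsilon(\gamma')/P^*_\varepsilon(\gamma)$ is $\Omega(\varepsilon^{k'-k}N^{k'+k-2\eta k'})$ if $\Phi$ is satisfiable, and $O(N^{k-k'+2\eta k'})$ otherwise. Since $\varepsilon=\Omega(N^{-\tau(1+\eta)})$ and $\tau<\tau^*$, a sufficiently small $\eta$ makes the first bound tend to infinity and the second to zero. ∎

For example, ranks 1 and 2 are reliably separated when $\varepsilon<n^{-3}/4$. At $\varepsilon\approx n^{-2.99}$, no polynomial-time method separates them reliably unless P = NP.

### 4.4 Complexity Analysis: Trading Tests for Precision

Call a procedure *test-based* if it receives the numbers $c_i$ but sees the formulas only through satisfiability tests. Each test may conjoin $\gamma$ with one Boolean combination of $V_i$ and $F_i$ for each $i$. Odds_rank is test-based.

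**Theorem 4.6** *Let $s\ge1$ be an integer.*

*(i) For $s\le n$, a deterministic test-based procedure attains distortion $16(n/s)^2$. Its number of tests and its remaining running time are at most $16^s$ times a polynomial in $n$ and the length of the $c_i$.*

*(ii) For $s\le n/16$, every deterministic test-based procedure with distortion below $(n/s)^2/32$ on arbitrary formulas makes at least $\exp(s/2)/2n$ tests on some base whose numbers each have $O(\log n)$ bits.*

*Hence the best distortion attainable by such procedures with polynomially many tests is $\Theta(n^2/\log^2n)$.*

*Proof.* (i) Let $R=16(n/s)^2$. Given $y\in\mathbb R^n_{\ge0}$, assign *cost* $y_i$ to $F_i$, *reward* $c_iy_i$ to $V_i$, and reward 1 to $\gamma$. The cost and reward of a world are the sums over the formulas it satisfies. Let $Q_R$ be the polyhedron of vectors $y\ge0$ for which every world has cost at least $R$ times its reward, and define $Q_1$ likewise. By Farkas' lemma, $Q_R$ is empty iff $R\Delta$ has a model with $P(\gamma)>0$, and similarly for $Q_1$ and $\Delta$.

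We give a routine that, for any $y\ge0$, either separates $y$ from $Q_R$ or establishes that $y\in Q_1$. Run the ellipsoid method [13] on $Q_R$ with this routine. If it ever finds $y\in Q_1$, answer *no*. Otherwise, after polynomially many calls, the method establishes that $Q_R$ is empty, and we answer *yes*. This has distortion $R$.

The routine uses the following covering. For any $L>0$ we can list at most $8^s$ sets of rules, each of cost at most $5nL/s$, such that every set of cost at most $L$ is contained in a listed set. Always include the rules with $y_i\le L/s$, at total cost at most $nL/s$. For $j\ge0$ with $2^j<s$, let class $j$ consist of the $n_j$ rules with $2^jL/s<y_i\le2^{j+1}L/s$. A set of cost at most $L$ has $k_j$ members in class $j$, where $\sum_jk_j2^j\le s$. There are at most $\binom{2s}{s}\le4^s$ such sequences $(k_j)$. For each sequence, split every class with $k_j>0$ evenly into $k_j2^j$ pieces, and choose $k_j$ of them. There are at most $2^s$ choices in all, and one of them covers the given set. The chosen pieces cost at most

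$$\sum_j(n_j2^{-j}+k_j)\,2^{j+1}L/s\le4nL/s.$$

Now divide the $n+1$ rewarded formulas into at most $3n/s$ blocks of size at most $s$. For every subset $S$ of a block with reward $w>0$, put $L=3nw/s$. For every set $E$ in the covering for $L$, test

$$\bigwedge S\;\wedge\bigwedge_{i\notin E}\neg F_i.$$

If a test succeeds, the linear inequality "the cost of $E$ is at least $R$ times the reward of $S$" holds throughout $Q_R$. It fails at $y$, where $E$ costs at most $15(n/s)^2w$. So we have separated $y$.

It remains to see that some test succeeds when $y\notin Q_1$. In that case some world has cost smaller than its reward. Some block carries a fraction at least $s/3n$ of this reward. Let $S$ consist of the formulas in that block which the world satisfies. The world then costs less than $L$, so it passes the test for some $E$.

(ii) The *pattern* of a world is the string in $\{\mathsf v,\mathsf f,\mathsf o\}^n$ recording which rules it verifies, falsifies, or leaves inapplicable. Any nonempty set of strings is the set of patterns of some choice of formulas. Take $\gamma=\top$ and $c_i=16s/n$ for all $i$.

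Let $W_0$ consist of the patterns with at least $n/2$ letters $\mathsf f$ and at most $s$ letters $\mathsf v$. Summing Eq. 2 shows that this base has no model after relaxation by a factor below $n^2/32s^2$. The procedure must answer *no* on it.

Draw a string $h$ with independent letters, taking $\mathsf f$ with probability $s/n$, $\mathsf v$ with probability $1/2$, and $\mathsf o$ otherwise. Let $W_h$ be $W_0$ together with the cyclic shifts of $h$. By the inequalities of Markov and Chebyshev, with probability at least $1/2$ the string $h$ has at most $4s$ letters $\mathsf f$ and at least $n/4$ letters $\mathsf v$. A uniformly random shift is then a model, and the procedure must answer *yes* on $W_h$.

A test describes a product set of patterns. Suppose that this set is nonempty and misses $W_0$. Then it excludes $\mathsf f$ in more than $n/2$ positions or forces $\mathsf v$ in more than $s$ positions. Otherwise, choosing $\mathsf f$ wherever possible and $\mathsf v$ only where forced would give a member of $W_0$. In either case the set contains a given shift of $h$ with probability at most $\exp(-s/2)$.

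If the procedure makes $q$ tests on $W_0$, its run on $W_h$ therefore differs with probability at most $qn\exp(-s/2)$. This probability must be at least $1/2$, which proves (ii). Taking $s$ to be a suitable multiple of $\log n$ in each part gives the last assertion. ∎

### 4.5 Relation to Probabilistic Logic and $\varepsilon$-Semantics

Georgakopoulos, Kavvadias and Papadimitriou [9] proved that probabilistic satisfiability is NP-complete. Their analysis uses small supports and linear programming duality, as ours does. Lukasiewicz [16] proved that exact deduction is NP-hard even for constraints between atoms. He solved the tree-structured case and named approximation algorithms as one remaining hope. Eiter and Lukasiewicz [8] classified the exact complexity of the main default formalisms, including system-$Z^+$. We know of no earlier matching upper and lower bounds on the approximation of probabilistic entailment from Horn conditional constraints.

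On the qualitative side, Adams [1] bounded the uncertainty of a conclusion by the uncertainties of its premises, and Gilio [10] propagated bounds through the rules of system P. Bamber [2] gave an asymptotic probabilistic justification of ranked inference with variable strengths. Darwiche and Goldszmidt [6] studied non-infinitesimal $\varepsilon$ experimentally and on chain and fork networks. These works compare qualitative answers with numerical ones. Theorems 4.1 and 4.2 compare them with the answers of every polynomial-time algorithm.

Several tools are borrowed. The circuit $A$ is an instance of minimum monotone satisfying assignment. The published NP-hardness gaps that we know for that problem are too small for our purpose (see [5, 7]), which is why Lemma 4.3 includes a construction. It combines Umans' use of dispersers for circuits accepting monotone sets [20] with Marx's conjunction over a family of hash functions [17]. The use of approximate separation in Theorem 4.6 follows Carr and Vempala [4].

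## 5 Conclusions

Ranking is an approximation algorithm for numerical probability, with an error that depends on the number of rules and not on the number of worlds. For Horn rules, unless P = NP, no polynomial-time algorithm improves its worst-case exponent. That exponent is $k$ for the upper probability of a proposition of fixed rank $k$, and 2 for the distortion of arbitrary conditional bounds. The coarseness of the scale used in [12] is therefore, up to lower-order factors, necessary for tractability on all Horn knowledge bases.

These are worst-case results, and particular topologies or narrower languages can permit finer answers. For general numerical bases, the guarantee concerns a relaxation of the input numbers; it does not bound the change in a conclusion caused by that relaxation. Finally, the constraints treated here are linear in $P$. Independence assumptions, such as those underlying L-conditionalization in [12], lie outside their scope.
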